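\documentclass{article}

\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\wb}{\overline{w}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact regions for Pearson's correlation and Spearman's rho\\
with normal, exponential and related marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
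\maketitle

\begin{abstract}
For a bivariate normal vector, Pearson's correlation and Spearman's rho differ by less than $0.02$.
How far apart can they be if only the marginals are known?
We determine the exact set of values that the two coefficients attain jointly for a common marginal distribution with finite variance.
We assume that its density $p$ is symmetric or one-sided, that it is differentiable and strictly decreasing away from the mode, and that $1/p$ is convex.
This covers the normal, logistic, Laplace and exponential distributions, and the Student and Pareto distributions with finite variance.
In particular, we obtain the exact regions of Spearman's rho with the van der Waerden coefficient and with the top-down correlation of Iman and Conover.
The regions are strictly convex, and each boundary point belongs to exactly one copula, which we construct.
Evaluating the boundary numerically shows that the two coefficients differ by up to about $0.367$ for normal and $0.881$ for exponential marginals.
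In general, the extremal copulas are not shuffles of min, as they split mass between a line and a curved arc.
The proofs use Kantorovich potentials whose feasibility follows from the log-convexity of the quantile density.
\end{abstract}

\section{Introduction}

Whoever reports a correlation has to choose between Pearson's coefficient $r$ of the observations and Spearman's coefficient $\rho$ of their ranks.
For a bivariate normal vector, the choice hardly matters, because $r=2\sin(\pi\rho/6)$ and hence $|r-\rho|<0.02$, see \cite{kruskal}.
Often, however, the marginals are well understood while the dependence structure is not.
What remains of the relation between the two coefficients in this situation?
How large, for instance, can Spearman's rho be for two uncorrelated standard normal random variables?

Let $\CC$ be the class of bivariate copulas, and let $M$ and $W$ be its comonotone and countermonotone elements, see \cite{nelsen}.
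For a distribution function $F$ with variance $V_F\in(0,\infty)$ and for $(U,V)\sim C\in\CC$, put
\[
  \rho(C)\coloneqq\Cor(U,V),
  \qquad
  r_F(C)\coloneqq\Cor\bigl(F^{-1}(U),F^{-1}(V)\bigr).
\]
Our questions are answered by the exact region
\[
  \Omega_F\coloneqq\bigl\{(\rho(C),r_F(C)):C\in\CC\bigr\}.
\]
The functional $r_F$ is also a rank correlation in its own right, in which the ranks are replaced by the scores $F^{-1}$.
For symmetric $F$, it is a measure of concordance \cite{hofertkoike}.
Normal scores give the van der Waerden coefficient, whose sample version is efficient in the Gaussian copula model \cite{klaassenwellner}.
Exponential scores, with the largest score assigned to the first place, give the population version of the top-down correlation of Iman and Conover \cite{imanconover}.
The region $\Omega_F$ therefore also describes how much a rank correlation can change when the extreme ranks, or only the leading ones, receive more weight.

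The range of $r_F$ alone is the classical interval $[r_F(W),1]$, see \cite{ems}.
At fixed $\rho$, bounds on $r_F$ follow from the pointwise bounds on $C$ in \cite{nelsen2001}.
They are not sharp for $|\rho|<1$, since no single copula with the prescribed rho attains the pointwise bound everywhere.
Among rank correlations, the exact region of Spearman's rho is known with Kendall's tau \cite{spt} and, through optimal transport, with Spearman's footrule \cite{ar}, Gini's gamma \cite{ars} and the average rectangular volume \cite{anzillidurante}.
The closest earlier result is due to Rockel \cite[Thm.~1.1]{rockelsym}, who determined the region of $\rho$ and the symmetrized Blest coefficient $\eta$, a top-weighted coefficient with a cubic cost function.
That region is a rescaled limit of $\Omega_F$ as $F$ approaches the uniform distribution, see Remark~\ref{rem:blest}.
We are not aware of an earlier determination of $\Omega_F$ for any of the distributions treated here.

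We call $F$ \emph{regular} if it has finite variance and, after a shift, a density $p$ with the following two properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item For some $L\in(0,\infty]$, the density vanishes on $(L,\infty)$, it is positive, continuous and strictly decreasing on $[0,L)$, and $1/p$ is differentiable and convex on $(0,L)$.
\item Either $p$ is even (\emph{symmetric type}), or $p=0$ on $(-\infty,0)$ (\emph{decreasing type}).
\end{enumerate}
Convexity of $1/p$ is the condition satisfied by the convex measures of Borell \cite{borell} on the line.
It holds for all log-concave densities and also allows heavy tails.
The normal, logistic and Laplace distributions and the Student distributions with more than two degrees of freedom are of symmetric type.
The exponential and half-normal distributions and the Pareto distributions with tail index above two are of decreasing type.

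For both types, let $f$ be the quantile function of $|Y|$ for $Y\sim F$, and let $q\coloneqq f'$.
Values at the point $1$ are understood as limits and may be infinite.
The regions are expressed through
\begin{equation}
  \label{eq:mw}
  \begin{gathered}
  m(a,b)\coloneqq\frac{f(b)-f(a)}{b-a},
  \qquad
  w(a,b)\coloneqq q(a)\,m(a,b),\\
  \wb(a,b)\coloneqq\frac{4}{(b-a)^2}\int_a^{(a+b)/2}(a+b-2t)\,w(t,a+b-t)\de t,
  \end{gathered}
\end{equation}
extended continuously to $a=b$, and through
\[
  D_\kappa(a,b)\coloneqq\bigl(f(b)-f(a)\bigr)^2-\kappa\,(b-a)^2,\qquad\kappa\in\R.
\]
For $s\in(0,1]$ and $q(0)^2<\kappa<q(s)^2$, let $(a_1,b_1)$ be the solution of the convex program
\begin{equation}
  \label{eq:program}
  \text{maximize }a+b\quad\text{subject to}\quad0\le a\le b\le s,\quad\wb(a,b)\le\kappa,
\end{equation}
and put $\sigma\coloneqq a_1+b_1$ and $\mu\coloneqq\sigma/2$.
Let $\alpha(b)$ be the solution of $w(\alpha(b),b)=\kappa$, with $\alpha(b)\coloneqq0$ if $w(0,b)>\kappa$.
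Whenever $\sigma>s$, we define
\begin{equation}
  \label{eq:T}
  T_{\kappa,s}(b)\coloneqq
  \begin{cases}
    \sigma-b, & \mu\le b\le b_1,\\
    \max\{\alpha(b),s-b\}, & b_1<b\le s.
  \end{cases}
\end{equation}
The graph of this map is a segment of slope $-1$, possibly followed by a concave arc and a second such segment, see Lemma~\ref{lem:shape}.

\begin{theorem}[Exact region for symmetric marginals]
\label{thm:sym}
Let $F$ be regular of symmetric type.
For every $\kappa\in(q(0)^2,q(1)^2)$, there is exactly one pair $0<a_0<s\le1$ with
\begin{equation}
  \label{eq:a0s}
  \max\{w(a_0,s),\wb(a_0,s)\}=\kappa,
  \qquad
  D_\kappa(a_0,s)\ge2D_\kappa(0,s)\ \text{ with equality if }s<1.
\end{equation}
For this $s$, the map $T\coloneqq T_{\kappa,s}$ is defined, and we put
\begin{equation}
  \label{eq:sym-curve}
  \begin{aligned}
  \rho_\kappa&\coloneqq1-2s^3+3\int_\mu^s\bigl(b-T(b)\bigr)^2\de b,\\
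  r_\kappa&\coloneqq1-\frac{2}{V_F}\int_0^sf(b)^2\de b+\frac1{V_F}\int_\mu^s\bigl(f(b)-f(T(b))\bigr)^2\de b.
  \end{aligned}
\end{equation}
The region $\Omega_F$ is compact, strictly convex and symmetric about the origin.
Its upper boundary consists of the points $(\rho_\kappa,r_\kappa)$ and $\pm(1,1)$, and every boundary point is attained by exactly one copula.
\end{theorem}

The copulas on the upper boundary are easy to describe in terms of the centered ranks $X=2U-1$ and $Z=2V-1$.
In the tails $|X|>s$, which dominate Pearson's correlation, they satisfy $Z=X$.
Elsewhere, $X$ and $Z$ have opposite signs, and their magnitudes are either equal or matched by $T$.
If $w(a_0,s)\le\wb(a_0,s)$, the result is a shuffle of min with at most five pieces,
\begin{equation}
  \label{eq:five}
  Z=\begin{cases}
    -X, & |X|\le a_0,\\
    X-(a_0+s)\sgn X, & a_0<|X|\le s,\\
    X, & |X|>s.
  \end{cases}
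\end{equation}
Otherwise, the support contains curved arcs.
For normal marginals, numerical evaluation of \eqref{eq:sym-curve} gives $\max|r_F-\rho|\approx0.367$, about twenty times the value under joint normality.
To the same accuracy, Spearman's rho of two uncorrelated standard normal variables ranges over $[-0.367,0.367]$, see Remark~\ref{rem:normal}.

For a decreasing density, the coefficient $r_F$ emphasizes only one end of the ranking, and the two boundaries are no longer reflections of each other.
For a map $T:[\mu,s]\to[0,\mu]$, write
\begin{equation}
  \label{eq:P}
  P(T)\coloneqq\Bigl(1-12\int_\mu^s\bigl(b-T(b)\bigr)^2\de b,\ \ 1-\frac1{V_F}\int_\mu^s\bigl(f(b)-f(T(b))\bigr)^2\de b\Bigr),
\end{equation}
and let $\kappa_-\coloneqq\min\{\wb(a,1-a):0\le a\le\frac12\}$.

\begin{theorem}[Exact region for decreasing densities]
\label{thm:dec}
Let $F$ be regular of decreasing type.
Then $\Omega_F$ is compact and strictly convex, and every boundary point is attained by exactly one copula.
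Together with their common endpoints $(-1,r_F(W))$ and $(1,1)$,
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item the lower boundary consists of the points $P(T_{\kappa,1})$ with $\kappa_-<\kappa<q(1)^2$, and
\item the upper boundary consists of the points $P(R_\kappa)$ with $\kappa>q(0)^2$, where $R_\kappa$ is the map given in \eqref{eq:R} below.
\end{enumerate}
If $F$ has unbounded support, then no point of the lower boundary other than the two endpoints is attained by a copula under which one variable is a function of the other.
\end{theorem}

The last statement contrasts with the region of Kendall's tau and Spearman's rho, all of whose points are attained by shuffles \cite{spt}, and with the $(\rho,\eta)$-region, whose boundary is \cite{rockelsym}.
For the top-down correlation, numerical evaluation of \eqref{eq:P} shows that $r_F-\rho$ ranges from about $-0.581$ to about $0.881$.
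By comparison, $|\eta-\rho|\le\frac{27}{128}\approx0.211$.
All decimal values in this paper are rounded numerical evaluations, and no proof depends on them.

As in \cite{ar,rockelblest,rockelsym}, we view each supporting line as an optimal transport problem and certify its solution by a Kantorovich potential.
For symmetric marginals, we also use the separation of signs and magnitudes from \cite{ars}.
In those papers, the costs are piecewise polynomial, and the dual inequalities can be checked algebraically.
Our cost involves a general quantile function, so that a structural argument is needed.
It comes from the fact that $1/p$ is convex exactly when $q$ is log-convex.
Every average of products of values of $q$ is then convex, and this determines both the shape of the optimal couplings and the sign of the dual slack.
The splitting of mass between two destinations is familiar from the work of Gangbo and McCann \cite{gangbomccann} on transport between convex curves, and it occurs with piecewise linear supports in \cite{rockelblest}.

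Section~\ref{sec:prelim} sets up the transport problems and the convexity properties.
Section~\ref{sec:core} solves a transport problem on an interval that underlies both theorems.
These are proved in Sections~\ref{sec:sym} and~\ref{sec:dec}, and Section~\ref{sec:open} lists the cases that remain open.

\section{Notation and preliminaries}
\label{sec:prelim}

Throughout, $F$ is regular.
For $(U,V)\sim C$, we put $(X,Z)\coloneqq(U,V)$ for the decreasing type.
For the symmetric type, we put $(X,Z)\coloneqq(2U-1,2V-1)$ and extend $f$ to an odd function on $(-1,1)$, which also extends $m$, $w$ and $D_\kappa$.
We identify $C$ with the law of $(X,Z)$.
For both types, $F^{-1}(U)=f(X)$ and $F^{-1}(V)=f(Z)$, so that
\begin{equation}
  \label{eq:moments}
  1-\rho(C)=\frac{\E[(X-Z)^2]}{2\Var(X)},
  \qquad
  1-r_F(C)=\frac{\E[(f(X)-f(Z))^2]}{2V_F}.
\end{equation}
Here $\Var(X)$ equals $\frac13$ for the symmetric type and $\frac1{12}$ for the decreasing type.
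Consequently,
\begin{equation}
  \label{eq:support}
  \E[D_\kappa(X,Z)]=2V_F\bigl(1-\lambda-(r_F(C)-\lambda\rho(C))\bigr),
  \qquad\lambda\coloneqq\frac{\kappa\Var(X)}{V_F}.
\end{equation}

\begin{lemma}[Supporting lines]
\label{lem:support}
The region $\Omega_F$ is compact and convex.
Suppose that $\E[D_\kappa(X,Z)]$ has a unique minimizer $C_\kappa\in\CC$ for every $\kappa\in\R$.
Then the upper boundary of $\Omega_F$ consists of the points attained by $M$, $W$ and the copulas $C_\kappa$, it contains no line segment, and each of its points is attained by only one copula.
The same holds for maximizers and the lower boundary.
\end{lemma}

\begin{proof}
The set $\CC$ is convex and compact under weak convergence, and $\rho$ and $r_F$ are affine and continuous on it.
For $r_F$, continuity follows by approximating $F^{-1}$ in $L^2$ by continuous functions on $[0,1]$.
Every point of the upper boundary with $|\rho|<1$ lies on a supporting line of some finite slope $\lambda$.
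By \eqref{eq:support}, the copulas on that line are the minimizers for the corresponding $\kappa$.
Finally, $\rho=1$ and $\rho=-1$ hold only for $M$ and $W$, respectively.
\end{proof}

We only need the elementary direction of Kantorovich duality, cf.~\cite{villani}.
Suppose that $\varphi$ is integrable, that $\varphi(x)+\varphi(z)\ge c(x,z)$ everywhere, and that some coupling is concentrated on the equality set.
Integrating the inequality then shows that the maximizers of $\E[c(X,Z)]$ are exactly the couplings concentrated on this set.
We use this with $c=\pm D_\kappa$, and we write $D=D_\kappa$ when $\kappa$ is fixed.
The function $D$ is symmetric and satisfies
\begin{equation}
  \label{eq:derivatives}
  \begin{aligned}
  D(a,b)&=(b-a)^2\bigl(m(a,b)^2-\kappa\bigr),
  &\partial_1D(a,b)&=2(b-a)\bigl(\kappa-w(a,b)\bigr),\\
  \partial_1\partial_2D(a,b)&=2\bigl(\kappa-q(a)q(b)\bigr),
  &\partial_2D(a,b)&=2(b-a)\bigl(w(b,a)-\kappa\bigr).
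  \end{aligned}
\end{equation}

\begin{lemma}[Convexity]
\label{lem:convex}
On $[0,1)$, the function $q$ is positive, continuous, strictly increasing and log-convex, and $q'>0$ on $(0,1)$.
Moreover, the following hold for arguments in $[0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The functions $m$, $w$ and $\wb$ are convex and strictly increasing in each argument.
\item The functions $w$ and $\wb$ are strictly convex, and so is $x\mapsto q(x)m(s-x,z)$ for fixed $s$ and $z$.
\item If $x\le z$ and $\varepsilon\ge0$, then $q(x-\varepsilon)q(z+\varepsilon)\ge q(x)q(z)$ and $m(x-\varepsilon,z+\varepsilon)\ge m(x,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $q=1/(k\,p\circ f)$, with $k=2$ for the symmetric type and $k=1$ for the decreasing type.
Hence $(\log q)'=k^{-1}(1/p)'\circ f$, which is positive and nondecreasing on $(0,1)$ by (R1).

With $q_\theta\coloneqq q((1-\theta)a+\theta b)$, the definitions \eqref{eq:mw} become
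\begin{equation}
  \label{eq:averages}
  m(a,b)=\int_0^1q_\theta\de\theta,
  \quad
  w(a,b)=\int_0^1q_0q_\theta\de\theta,
  \quad
  \wb(a,b)=2\int_0^1\!\int_0^{1-\theta}q_\theta q_{\theta'}\de\theta'\de\theta.
\end{equation}
The integrands are increasing and log-convex in $(a,b)$, hence convex, and (a) follows.

If one of these averages is affine on a segment, then each integrand is affine there, by convexity and by continuity in $\theta$ and $\theta'$.
A function that is both affine and log-convex is constant.
The integrands of $w$ and of $\wb$ include $q(a)^2$ and $q(a)q(b)$, which cannot both be constant on a nondegenerate segment.
The same argument applies to the last function in (b), whose integrands include $q(x)q(z)$.

Finally, a symmetric function of $(x,z)$ that is convex along a line $x+z=\mathrm{const}$ does not decrease as the point moves away from the diagonal along that line.
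This proves (c).
\end{proof}

Since $f$ is integrable, formula \eqref{eq:mw} and the bounds $q(a)\le q_\theta\le q(b)$ show that $m$, $w$ and $\wb$ extend continuously to the closed triangle $0\le a\le b\le1$, with values in $(0,\infty]$.
For $a<1$, the value $\wb(a,1)$ is finite, while $w(a,1)$ is finite if and only if $f$ is bounded.

\section{A transport problem on an interval}
\label{sec:core}

In this section, we maximize $\int D\de\gamma$ over all measures $\gamma$ on $[0,s]^2$ whose marginals are Lebesgue measure.
We fix $s\in(0,1]$ and $\kappa\in(q(0)^2,q(s)^2)$, and we let $y\in(0,s)$ be the point with $q(y)^2=\kappa$.

The form of the solution can be anticipated from \eqref{eq:derivatives}.
Mass on the diagonal contributes nothing, and a pair $a<b$ is profitable when the chord of $f$ between $a$ and $b$ is steeper than $\sqrt\kappa$.
For $b>y$, the function $D(\cdot,b)$ has its unique maximum on $[0,b]$ at $\alpha(b)$, so each $b$ would ideally be paired with $\alpha(b)$.
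The marginal constraint allows this only where $|\alpha'|\ge1$.
Elsewhere, too many points compete for the same partners, and the graph of $\alpha$ has to be replaced by a segment of slope $-1$.

\subsection{The extremal couplings}

The program \eqref{eq:program} has a solution because its feasible set is compact and nonempty.
The solution is unique, since the midpoint of two different solutions would satisfy $a<b$ and $\wb(a,b)<\kappa$, so that $a$ could be increased.
For the rest of the section, we assume that $\sigma>s$ and write $T=T_{\kappa,s}$.

\begin{lemma}[Shape of $T$]
\label{lem:shape}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item It holds that $0<a_1<y<\mu<b_1$ and $\wb(a_1,b_1)=\kappa$.
Moreover, $w(a_1,b_1)\le\kappa$, with equality if $b_1<s$.
\item If $b_1<s$, there is $b_2\in(b_1,s]$ such that $T=\alpha$ on $[b_1,b_2]$ and $T(b)=s-b>\alpha(b)$ on $(b_2,s)$.
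On $[b_1,b_2]$, the function $b+\alpha(b)$ is concave and strictly decreasing.
\end{enumerate}
In particular, $T$ is continuous and $b+T(b)$ is nonincreasing on $[\mu,s]$.
\end{lemma}

\begin{proof}
(a)
The function $d\mapsto w(y-d,y+d)$ has the value $\kappa$ and the derivative $-q(y)q'(y)<0$ at $d=0$.
By \eqref{eq:mw}, $\wb(y-d,y+d)<\kappa$ for small $d>0$, and hence $\mu>y$.
Thus $\wb(\mu,\mu)>\kappa$, which gives $a_1<b_1$.
Maximality now forces $\wb(a_1,b_1)=\kappa$, and $\sigma>s$ gives $a_1>0$.

For $0\le d\le s-\mu$, put $\omega(d)\coloneqq w(\mu-d,\mu+d)$ and $\bar\omega(d)\coloneqq\wb(\mu-d,\mu+d)$.
Then
\begin{equation}
  \label{eq:omega}
  \bar\omega(d)=\frac{2}{d^2}\int_0^dt\,\omega(t)\de t,
  \qquad
  \bar\omega'(d)=\frac2d\bigl(\omega(d)-\bar\omega(d)\bigr).
\end{equation}
By the maximality of $\sigma$, we have $\bar\omega\ge\kappa$, with equality at $d_1\coloneqq b_1-\mu$.
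Hence $\omega(d_1)\le\kappa$, with equality if $d_1<s-\mu$.
Finally, $q(a_1)^2<w(a_1,b_1)\le\kappa$ shows that $a_1<y$.

(b)
By (a), $\alpha(b_1)=a_1$.
The function $\alpha$ is continuous on $[y,1]$.
It is concave on the interval $J\coloneqq\{b\ge y:w(0,b)\le\kappa\}$, because the set $\{w\le\kappa\}$ is convex.
Since $\omega(0)>\kappa=\bar\omega(d_1)$, there is $d\in(0,d_1)$ with $\omega(d)<\kappa$.
This means that $b+\alpha(b)>\sigma=b_1+\alpha(b_1)$ at the point $b=\mu+d<b_1$.
By concavity, $b+\alpha(b)$ is strictly decreasing on $J\cap[b_1,1]$.

Let $b_2$ be the first point of $(b_1,s)$ at which $b+\alpha(b)=s$, and let $b_2\coloneqq s$ if there is none.
On $[b_1,b_2)$, we have $\alpha(b)>s-b>0$, so this interval lies in $J$.
For $b\in(b_2,s)$, either $b\in J$ and $b+\alpha(b)<s$, or $\alpha(b)=0<s-b$.
\end{proof}

We put $b_2\coloneqq s$ if $b_1=s$, and $a_2\coloneqq T(b_2)$ in all cases.
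By Lemma~\ref{lem:shape}, $T$ is strictly decreasing with a $1$-Lipschitz inverse.
The image under $T$ of Lebesgue measure on $[\mu,s]$ therefore has a density of at most one, and this density equals one on the images of the straight pieces.

We define $\gamma_{\kappa,s}$ as the sum of three measures.
The first is the image of Lebesgue measure on $[\mu,s]$ under $b\mapsto(T(b),b)$, and the second is its mirror image in the diagonal.
The third is the measure on the diagonal that completes both marginals to Lebesgue measure on $[0,s]$.
It is carried by the points $(a,a)$ with $a\in N$, where
\[
  N\coloneqq[0,a_1]\ \text{ if }b_2=s,
  \qquad
  N\coloneqq[a_2,a_1]\ \text{ if }b_2<s.
\]

\subsection{The potentials}

A potential with equality on the support of $\gamma_{\kappa,s}$ has to vanish on $N$, and along the graph of $T$ its derivative has to match that of $D$.
We therefore put $\varphi\coloneqq0$ on $N$ and
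\begin{align*}
  \varphi(a)&\coloneqq\int_{a_1}^a\partial_1D(t,\sigma-t)\de t, &&a\in[a_1,\mu],\\
  \varphi(a)&\coloneqq-\int_a^{a_2}\partial_1D(t,s-t)\de t, &&a\in[0,a_2],\ \text{ if }b_2<s,\\
  \varphi(b)&\coloneqq D(T(b),b)-\varphi(T(b)), &&b\in(\mu,s).
\end{align*}
By \eqref{eq:mw} and \eqref{eq:derivatives}, $\varphi(\mu)=\frac12(b_1-a_1)^2(\kappa-\wb(a_1,b_1))=0$, so $\varphi$ is continuous.
If $f(s)<\infty$, we extend it continuously to $s$.

\begin{proposition}[Kantorovich potentials]
\label{prop:core}
The function $\varphi$ is nonnegative and integrable, and it is strictly increasing on $[\mu,s)$.
For $0\le x<z<s$,
\begin{equation}
  \label{eq:core}
  \varphi(x)+\varphi(z)\ge D(x,z),
\end{equation}
with equality if and only if $z>\mu$ and $x=T(z)$.
Among the measures on $[0,s]^2$ with Lebesgue marginals, $\gamma_{\kappa,s}$ is the only one concentrated on $\{\varphi(x)+\varphi(z)=D(x,z)\}$, and hence the only maximizer of $\int D\de\gamma$.
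\end{proposition}

\begin{proof}
\emph{Step 1: the sign of $\varphi$.}
On $(a_1,\mu)$, the derivative $\varphi'(t)$ has the sign of $\kappa-w(t,\sigma-t)$, which is strictly concave in $t$ and nonnegative at $a_1$.
Thus $\varphi$ first increases and then decreases, and $\varphi(a_1)=\varphi(\mu)=0$ gives $\varphi>0$ on $(a_1,\mu)$.
If $b_2<s$ and $0<t<a_2$, then $t>\alpha(s-t)$, so that $\partial_1D(t,s-t)<0$.
Hence $\varphi\ge0$ on $[0,\mu]$.

For $b\in(\mu,s)$, the chain rule gives
\begin{equation}
  \label{eq:phi-prime}
  \varphi'(b)=\partial_2D(T(b),b)=2\bigl(b-T(b)\bigr)\bigl(q(b)\,m(T(b),b)-\kappa\bigr).
\end{equation}
Indeed, the terms containing $T'$ cancel on the straight pieces, and they vanish on the arc.
Moreover,
\begin{equation}
  \label{eq:above}
  q(T(b))\,q(b)>\kappa,\qquad b\in(\mu,s).
\end{equation}
For $b\le b_1$, this follows from Lemma~\ref{lem:convex}(c) and $q(\mu)^2>\kappa$.
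For $b>b_1$, it follows from $q(T(b))q(b)>w(T(b),b)\ge w(\alpha(b),b)\ge\kappa$.
Hence $\varphi'>0$ on $(\mu,s)$.
As $f$ is integrable, $\varphi$ is bounded on $[0,\mu]$, and $0\le\varphi\le f^2$ on $(\mu,s)$.
So $\varphi$ is integrable.

\emph{Step 2: the slack below a straight piece.}
Write $\Delta(x,z)\coloneqq\varphi(x)+\varphi(z)-D(x,z)$, which vanishes on the graph of $T$ and on its mirror image.
For $\tau\in\{\sigma,s\}$ and $x+z\le\tau$, let
\[
  \Lambda_\tau(x,z)\coloneqq2\iint_{i,j\ge0,\ i+j\le\tau-x-z}\bigl(q(x+i)q(z+j)-\kappa\bigr)\de i\de j.
\]
By \eqref{eq:phi-prime} and the symmetry of $D$, the identity $\varphi'(t)=\partial_1D(t,\sigma-t)$ holds on all of $(a_1,b_1)$.
Integrating $\partial_1\Delta(t,z)$ over $t\in[x,\sigma-z]$ and using \eqref{eq:derivatives}, we find that $\Delta(x,z)=\Lambda_\sigma(x,z)$ for $x,z\ge a_1$ with $x+z\le\sigma$.
In the same way, $\Delta(x,z)=\Lambda_s(x,z)$ for $b_2\le z<s$ and $x+z\le s$.
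The function $\Lambda_\tau$ is symmetric, and it is convex along each line $x+z=\mathrm{const}$ because $q$ is log-convex.
It therefore does not increase when $x$ and $z$ are moved towards each other with their sum fixed.

\emph{Step 3: the inequality.}
The following cases cover all pairs $x<z$ off the graph of $T$, and we show that $\Delta(x,z)>0$ in each of them.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{$z>\mu$ and $x>T(z)$.}
Let $z'\coloneqq x$ if $x\ge\mu$, and $z'\coloneqq T^{-1}(x)$ otherwise.
Then $\mu\le z'<z$ and $\Delta(x,z')\ge0$.
For $b\in(z',z)$, we have $T(b)<x$, and \eqref{eq:phi-prime} and \eqref{eq:above} give
\[
  \partial_2\Delta(x,b)=2\int_{T(b)}^x\bigl(q(t)q(b)-\kappa\bigr)\de t>0.
\]
\item \emph{$z\le a_1$.}
Here $m(x,z)<q(y)$, so that $D(x,z)<0$.
\item \emph{$a_1<z\le b_1$ and $x+z<\sigma$.}
If $x\ge a_1$, the midpoint $t\coloneqq(x+z)/2$ lies in $(a_1,\mu)$, and Step~2 gives $\Delta(x,z)\ge\Delta(t,t)=2\varphi(t)>0$.
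If $x<a_1$, we use that $w(t,z)<w(a_1,b_1)\le\kappa$ for $t<a_1$.
Thus $D(x,z)<D(a_1,z)$, and $\Delta(x,z)>\Delta(a_1,z)\ge0$.
\item \emph{$b_1<z\le b_2$ and $x<T(z)$.}
Here $\varphi(z)=D(\alpha(z),z)>D(x,z)$.
\item \emph{$z>b_2$ and $x+z<s$.}
Step~2 gives $\Delta(x,z)\ge\Delta(x+z-b_2,b_2)$.
This is positive by (iv), because $x+z-b_2<s-b_2=T(b_2)$.
\end{enumerate}

\emph{Step 4: uniqueness.}
The measure $\gamma_{\kappa,s}$ is concentrated on $\{\Delta=0\}$ by construction.
In this set, a point $b\in(\mu,s)$ is paired with no point of $[0,s)$ other than $T(b)$.
A measure on $\{\Delta=0\}$ with Lebesgue marginals therefore agrees with $\gamma_{\kappa,s}$ outside $[0,\mu]^2$.
Inside this square, it is carried by the diagonal and is thus determined by its marginals.
\end{proof}

\section{The exact region for symmetric marginals}
\label{sec:sym}

Let $F$ be of symmetric type.
By Lemma~\ref{lem:support}, we have to minimize $\E[D(X,Z)]$ over the couplings of two uniform variables on $(-1,1)$.
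The link to Section~\ref{sec:core} is the parallelogram identity
\begin{equation}
  \label{eq:parallelogram}
  D(-a,b)+D(a,b)=2\delta(a)+2\delta(b),
  \qquad\delta(a)\coloneqq D(0,a).
\end{equation}
On a central square $[-s,s]^2$ where $X$ and $Z$ have opposite signs, minimizing $D(X,Z)$ thus amounts to maximizing $D(|X|,|Z|)$.
The conditions \eqref{eq:a0s} select the size of the square for which the resulting potential can be continued by zero.

\begin{lemma}[The central square]
\label{lem:square}
Let $q(0)^2<\kappa<q(1)^2$.
Then \eqref{eq:a0s} has a solution $0<a_0<s\le1$.
Every solution satisfies $q(a_0)^2<\kappa<q(s)^2$, $f(s)<\infty$, $\sigma>s$, $b_2=s$ and $T_{\kappa,s}(s)=a_0$.
Moreover, $b_1=s$ if and only if $w(a_0,s)\le\wb(a_0,s)$.
\end{lemma}

\begin{proof}
\emph{Existence.}
Let $q(y)^2=\kappa$ and $B\coloneqq\max\{w,\wb\}$, and let $\bar s\in(y,1]$ be the largest number with $B(0,\bar s)\le\kappa$.
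For $s\in[y,\bar s]$, the equation $B(\beta(s),s)=\kappa$ defines a continuous and strictly decreasing function $\beta$ with $\beta(y)=y$.
If $\bar s<1$, then $\beta(\bar s)=0$.

The function $G(s)\coloneqq D(\beta(s),s)-2\delta(s)$ is continuous, and $G(y)=-2\delta(y)>0$.
By \eqref{eq:averages}, $\wb(0,s)$ is the mean of $q(t)q(t')$ over the part of $[0,s]^2$ below the antidiagonal, while $m(0,s)^2$ is its mean over the whole square.
As $q$ is strictly increasing, $B(0,s)<m(0,s)^2$.
So $\beta(\bar s)=0$ implies $\delta(\bar s)>0$ and $G(\bar s)=-\delta(\bar s)<0$.
Hence either $G$ has a zero $s\in(y,\bar s)$, or $\bar s=1$, $\beta(1)>0$ and $G(1)\ge0$, in which case we take $s=1$.
In both cases, $(\beta(s),s)$ solves \eqref{eq:a0s}.

\emph{Properties.}
The first equation in \eqref{eq:a0s} gives $q(a_0)^2<\kappa<q(s)^2$, $f(s)<\infty$ and $\sigma\ge a_0+s>s$.

Suppose first that $w(a_0,s)\le\wb(a_0,s)=\kappa$, and consider the segment on which $a+b=a_0+s$ and $a\le b\le s$.
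Along it, $\wb$ is a convex function of $b$, and its derivative at $b=s$ is nonpositive by the computation in \eqref{eq:omega}.
Hence $\wb\ge\kappa$ on the segment.
From a feasible point of \eqref{eq:program} with a larger sum, we could reach the segment by decreasing $a$, which would give $\wb<\kappa$ there.
Thus $(a_1,b_1)=(a_0,s)$.

Suppose now that $\wb(a_0,s)<w(a_0,s)=\kappa$.
Then $b_1=s$ would imply $a_1>a_0$ and $w(a_1,b_1)>\kappa$, contrary to Lemma~\ref{lem:shape}(a).
Hence $b_1<s$ and $T_{\kappa,s}(s)=\alpha(s)=a_0$.
Since $\alpha(s)>0$, Lemma~\ref{lem:shape}(b) gives $b_2=s$.
\end{proof}

Fix a solution $(a_0,s)$, let $\varphi$ be the potential of Proposition~\ref{prop:core}, and define
\[
  \psi(x)\coloneqq
  \begin{cases}
    \varphi(|x|)-2\delta(|x|), & |x|<s,\\
    0, & s\le|x|<1.
  \end{cases}
\]
We have $\varphi(a_0)=0$ and $\varphi(s)=D(a_0,s)$, so $\psi$ is bounded and continuous by \eqref{eq:a0s}.
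If $s<1$, then also $2\delta(s)=\varphi(s)>0$, that is,
\begin{equation}
  \label{eq:m0}
  m(0,s)^2>\kappa.
\end{equation}

\begin{proposition}[Potentials for symmetric marginals]
\label{prop:sym}
For all $x,z\in(-1,1)$,
\[
  \psi(x)+\psi(z)+D(x,z)\ge0.
\]
If $|x|,|z|\notin\{0,s\}$, then equality holds in exactly two cases.
Either $x=z$ and $|x|>s$, or $xz<0$, $|x|,|z|<s$ and $\varphi(|x|)+\varphi(|z|)=D(|x|,|z|)$.
\end{proposition}

\begin{proof}
We first show that $\psi>0$ on $(0,s)$.
On $(0,a_0]$, this follows from $\varphi\ge0$ and $\delta<0$.
For $b\in(a_0,s)$, \eqref{eq:core} and \eqref{eq:parallelogram} give
\[
  \psi(b)\ge g(b)\coloneqq D(a_0,b)-2\delta(b)=2\delta(a_0)-D(-a_0,b).
\]
The derivative $g'(b)$ has the sign of $\kappa-q(b)m(-a_0,b)$.
For every $a\ge0$, the function $m(-a,b)$ increases in $b\ge a$, because it is the mean of $q(|t|)$ over $[-a,b]$.
Hence $g'$ changes sign at most once, from positive to negative.
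Since $g(a_0)=-2\delta(a_0)>0$ and $g(s)\ge0$, we obtain $g>0$ on $(a_0,s)$.

By symmetry and continuity, it now suffices to consider $(x,z)=(\pm a,b)$ with $0<a\le b$ and $a,b\ne s$.
Write $\Delta(x,z)\coloneqq\psi(x)+\psi(z)+D(x,z)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{Opposite signs and $b<s$.}
By \eqref{eq:parallelogram}, $\Delta(-a,b)=\varphi(a)+\varphi(b)-D(a,b)$, which is nonnegative by Proposition~\ref{prop:core}.
\item \emph{Opposite signs and $b>s$.}
Put $m_0\coloneqq m(0,s)$.
If $a>s$, then $m(-a,b)>m_0$, and $D(-a,b)>0$ by \eqref{eq:m0}.
Let $a<s$.
The convexity of $q$ gives $q(s)\ge2m_0-q(0)$, and
\[
  m(-a,s)\ge\frac{a\,q(0)+s\,m_0}{a+s}\ge\frac{q(0)+m_0}{2}.
\]
For $t\ge s$, it follows that
\[
  q(t)\,m(-a,t)\ge q(s)\,m(-a,s)\ge m_0^2+\tfrac12\,q(0)\bigl(m_0-q(0)\bigr)>\kappa.
\]
Thus $\partial_2D(-a,t)>0$, and $\Delta(-a,b)>\Delta(-a,s)\ge0$ by (i) and continuity.
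\item \emph{Equal signs.}
If $a=b$, then $\Delta(a,b)=2\psi(a)$, which is positive for $a<s$ and zero for $a>s$.
If $a<b$ and $m(a,b)^2>\kappa$, then $\Delta(a,b)\ge D(a,b)>0$.
In the remaining case, $m(0,a)^2<m(0,b)^2<\kappa$.
Then $b<s$, by \eqref{eq:m0} if $s<1$, and
\[
  \Delta(a,b)-\Delta(-a,b)=4ab\bigl(\kappa-m(0,a)m(0,b)\bigr)>0.
\]
So $\Delta(a,b)>0$ by (i).
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\emph{Attainment.}
Let $q(0)^2<\kappa<q(1)^2$, and let $(a_0,s)$ solve \eqref{eq:a0s}.
Let the law of $(A,A')$ be $\gamma_{\kappa,s}$ on $[0,s]^2$, completed by the comonotone coupling on $(s,1)^2$, and let $\varepsilon$ be an independent fair sign.
Put $X\coloneqq\varepsilon A$, and put $Z\coloneqq\varepsilon A'$ if $A>s$ and $Z\coloneqq-\varepsilon A'$ otherwise.
Both variables are uniform on $(-1,1)$, and their joint law is concentrated on the equality set of Proposition~\ref{prop:sym}.
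It therefore minimizes $\E[D(X,Z)]$.
For $g=f$ and for the identity $g(t)=t$, we have
\[
  \tfrac12\,\E\bigl[(g(X)-g(Z))^2\bigr]
  =2\int_0^sg(b)^2\de b-\int_\mu^s\bigl(g(b)-g(T(b))\bigr)^2\de b.
\]
By \eqref{eq:moments}, this coupling attains the point \eqref{eq:sym-curve}.

\emph{Uniqueness.}
Every minimizer is concentrated on the same equality set.
Almost surely, $X=Z$ outside $[-s,s]^2$ and $XZ<0$ inside.
On each of the squares $[-s,0]\times[0,s]$ and $[0,s]\times[-s,0]$, the minimizer thus has Lebesgue marginals, and by Proposition~\ref{prop:core}, its image under $(x,z)\mapsto(|x|,|z|)$ is $\gamma_{\kappa,s}$.
So the minimizer is unique.
It determines $s$ as the probability that $XZ<0$, and $s$ determines $a_0$.
Hence \eqref{eq:a0s} has only one solution.

\emph{The region.}
If $\kappa\le q(0)^2$, then $D(x,z)>0$ for $x\ne z$, and $M$ is the only minimizer.
If $\kappa\ge q(1)^2$, then $D(-x,z)<0$ for $z\ne-x$, and \eqref{eq:parallelogram} shows that $W$ is the only minimizer.
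Lemma~\ref{lem:support} now gives the statements about the upper boundary.
Replacing $Z$ by $-Z$ is an involution of $\CC$ that changes the signs of both $\rho$ and $r_F$, and it carries these statements to the lower boundary.
\end{proof}

\begin{corollary}[Deviation from Spearman's rho]
\label{cor:deviation}
Let $F$ be regular of symmetric type, and let $\kappa\coloneqq3V_F$.
Then $|r_F(C)-\rho(C)|\le r_\kappa-\rho_\kappa$ for every copula $C$, and equality holds for exactly two copulas.
\end{corollary}

\begin{proof}
Since $V_F=\int_0^1f(a)^2\de a$ and $q(0)a<f(a)<q(1)a$ on $(0,1)$, we have $q(0)^2<\kappa<q(1)^2$.
This value of $\kappa$ corresponds to $\lambda=1$ in \eqref{eq:support}.
The two copulas are the unique minimizer and its reflection.
\end{proof}

\begin{remark}[Normal marginals]
\label{rem:normal}
For the standard normal distribution function $\Phi$, we have $f(a)=\Phi^{-1}(\frac{1+a}{2})$ and $q=\sqrt{\pi/2}\,\exp(f^2/2)$, so that $\kappa$ ranges over $(\frac\pi2,\infty)$.
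Numerical evaluation gives the following values.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item At $\kappa=3$, one finds $a_0\approx0.353$, $b_1\approx0.889$ and $s\approx0.897$.
The extremal copula thus has short curved arcs, and the largest deviation is $r_3-\rho_3\approx0.367$.
Since $r_3\approx0.002$, this is also, to three decimals, the largest value of $|\rho|$ for uncorrelated normal variables.
\item The upper boundary crosses the line $\rho=0$ at $\kappa\approx2.46$, where the extremal copula is the shuffle \eqref{eq:five} with $a_0\approx0.29$ and $s\approx0.81$.
If Spearman's rho vanishes, the largest possible value of $|r_\Phi|$ is about $0.331$.
\end{enumerate}
\end{remark}

\section{The exact region for decreasing densities}
\label{sec:dec}

Let $F$ be of decreasing type.
The lower boundary will follow from Proposition~\ref{prop:core} with $s=1$.
For the upper boundary, we have to minimize $\E[D(X,Z)]$, and we fix $\kappa>q(0)^2$.

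The result of \cite{rockelsym} suggests the shuffle that is countermonotone on an interval $[0,s]$ and comonotone on $[s,1]$.
By \eqref{eq:derivatives}, however, a countermonotone pairing is only favorable where $q(x)q(z)\le\kappa$, and this can fail near the corners $(0,s)$ and $(s,0)$.
The support then folds back.
A small value $x$ receives two partners $z-x$ and $z$, at which $\partial_1D(x,\cdot)$ has to take the same value.
This requirement reads $q(x)m(z-x,z)=\kappa$.
Folds with linear branches appear for Blest's coefficient in \cite{rockelblest}.

\subsection{The upper extremal family}

Put $h(x,z)\coloneqq q(x)m(z-x,z)$.
By Lemma~\ref{lem:convex}, this function is convex in $x$ and strictly increasing in $z$.
Let $I$ be the set of all $z\in(0,1)$ such that $h(x,z)\le\kappa$ for some $x\in[0,z/2]$, and let $e(z)$ be the smallest such $x$.
Further, let $z_0\coloneqq\sup\{z<1:q(0)q(z)\le\kappa\}$ and
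\begin{equation}
  \label{eq:H}
  H(z)\coloneqq\tfrac12\bigl(z-2e(z)\bigr)^2\bigl(\wb(e(z),z-e(z))-\kappa\bigr)-D(e(z),z),\qquad z\in I.
\end{equation}

\begin{lemma}[The fold]
\label{lem:fold}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Either $I=(0,\bar z]$ with $\bar z<1$, or $I=(0,1)$ and $f$ is bounded.
\item The function $e$ is continuous and vanishes for $z\le z_0$.
On $I\cap[z_0,1)$, it satisfies $h(e(z),z)=\kappa$ and is strictly increasing, while $2z-e(z)$ and $z-e(z)$ are strictly decreasing.
\item The function $H$ is continuous and positive near $0$. If $I=(0,\bar z]$, then $H(\bar z)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)
The function $z\mapsto\min_{0\le\theta\le1/2}h(\theta z,z)$ is continuous and strictly increasing, and it tends to $q(0)^2<\kappa$ as $z\downarrow0$.
It is at least $q(0)m(z/2,z)$, so it is unbounded if $f$ is.

(b)
Since $h(0,z)=q(0)q(z)$, we have $e(z)=0$ for $z\le z_0$ and $h(e(z),z)=\kappa$ for $z\ge z_0$.
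If $z_0\le z<z'$, then $h(x,z')>h(x,z)\ge\kappa$ for all $x\le e(z)$, so that $e(z')>e(z)$.
Left continuity follows from $h(e(z-),z)\le\kappa$.
If $z$ is not the right endpoint of $I$, then $h(\cdot,z)<\kappa$ somewhere in $[0,z/2]$.
By convexity, this happens arbitrarily close to $e(z)$, which gives right continuity.

As $z\ge z_0$ increases, the interval $[z-e(z),z]$ becomes longer, while $m(z-e(z),z)=\kappa/q(e(z))$ strictly decreases.
By Lemma~\ref{lem:convex}(a) and~(c), the midpoint of the interval strictly decreases, and hence so does its left endpoint.

(c)
Continuity follows from (b).
For $z\le z_0$, we have
\begin{equation}
  \label{eq:H0}
  H(z)=\tfrac12z^2\bigl(\kappa+\wb(0,z)-2m(0,z)^2\bigr),
\end{equation}
and the bracket tends to $\kappa-q(0)^2>0$ as $z\downarrow0$.
In general, \eqref{eq:mw} and \eqref{eq:derivatives} give
\[
  H(z)+D(z/2,z)=\int_{e(z)}^{z/2}\bigl(\partial_1D(t,z)-\partial_1D(t,z-t)\bigr)\de t
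  =2\int_{e(z)}^{z/2}t\,\bigl(\kappa-h(t,z)\bigr)\de t.
\]
At $z=\bar z$, we have $h(\cdot,z)\ge\kappa$ on $[0,z/2]$, so the right-hand side is nonpositive.
Moreover, $m(z/2,z)^2>h(z/2,z)\ge\kappa$, so that $D(z/2,z)>0$.
Hence $H(\bar z)<0$.
\end{proof}

Let $s$ be a zero of $H$ in $I$.
There is at most one, as the uniqueness statement in Proposition~\ref{prop:upper} will show.
If there is none, then $I=(0,1)$ and $f$ is bounded, and we take $s\coloneqq1$ and define $e(1)$ and $H(1)\ge0$ as limits.
For the upper family, we put $\mu\coloneqq s/2$ and $x_1\coloneqq e(s)$, and we define $R=R_\kappa:[\mu,s]\to[0,\mu]$ by
\begin{equation}
  \label{eq:R}
  \begin{aligned}
  R(z)&\coloneqq s-z &&\text{for }\mu\le z\le s-x_1,\\
  R(z-e(z))\coloneqq R(z)&\coloneqq e(z) &&\text{for }z_0\le z\le s.
  \end{aligned}
\end{equation}
If $s\le z_0$, then $x_1=0$, and only the first line is needed.
Otherwise, $R$ decreases from $\mu$ to $0$ on $[\mu,z_0]$ and increases from $0$ to $x_1$ on $[z_0,s]$.
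By Lemma~\ref{lem:fold}(b), $R$ is continuous and $R(z)+2z$ is increasing.

For $x\in[0,\mu]$, the set $\{R\le x\}$ is an interval $[\ell(x),\ell(x)+x]$, where $\ell$ is continuous and strictly decreasing.
We have $\ell(x)=s-x$ for $x\ge x_1$, and
\begin{equation}
  \label{eq:ell}
  q(x)\,m(\ell(x),\ell(x)+x)=\kappa\ \text{ for }0<x\le x_1,
  \qquad
  q(x_1)\,m(s-x_1,s)\le\kappa.
\end{equation}
In particular, $R$ maps Lebesgue measure on $[\mu,s]$ to Lebesgue measure on $[0,\mu]$.
We therefore obtain a copula $C_\kappa^+$ by adding the image of Lebesgue measure on $[\mu,s]$ under $z\mapsto(R(z),z)$, its mirror image in the diagonal, and the comonotone coupling on $(s,1)^2$.
Its potential is
\[
  \psi(t)\coloneqq
  \begin{cases}
    \int_t^\mu\partial_1D(x,\ell(x))\de x, & 0\le t\le\mu,\\
    -D(R(t),t)-\psi(R(t)), & \mu<t\le s,\\
    0, & s<t<1.
  \end{cases}
\]
By \eqref{eq:H}, $\psi(s)=H(s)$, so $\psi$ is bounded and continuous.

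\begin{proposition}[Potentials for the upper family]
\label{prop:upper}
For all $x,z\in[0,1)$,
\[
  \psi(x)+\psi(z)+D(x,z)\ge0.
\]
For $x\le z$ with $z\notin\{\mu,s\}$, equality holds if and only if $x=z>s$, or $\mu<z<s$ and $x=R(z)$.
Consequently, $C_\kappa^+$ is the only minimizer of $\E[D(X,Z)]$.
\end{proposition}

\begin{proof}
Write $\Delta(x,z)$ for the left-hand side.
By \eqref{eq:derivatives},
\begin{equation}
  \label{eq:dDelta}
  \partial_1\Delta(x,z)=2\bigl(z-\ell(x)\bigr)\bigl(\kappa-q(x)\,m(\ell(x),z)\bigr),\qquad0<x<\mu.
\end{equation}
We also have
\begin{equation}
  \label{eq:below}
  q(x)\,q(\ell(x))\le\kappa,\qquad0<x\le\mu.
\end{equation}
This follows from \eqref{eq:ell} for $x\le x_1$, and then from Lemma~\ref{lem:convex}(c) for $x>x_1$.

\emph{Step 1: $\psi>0$ on $[0,s)\setminus\{\mu\}$.}
On $(0,\mu)$, the derivative $\psi'(x)=2(\ell(x)-x)(w(x,\ell(x))-\kappa)$ is negative by \eqref{eq:below}, and $\psi(\mu)=0$.

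By \eqref{eq:ell} and \eqref{eq:dDelta}, $\partial_1\Delta$ vanishes at the points $(R(z),z)$.
Since $R$ is continuous and piecewise monotone, the chain rule for Stieltjes integrals gives
\[
  \psi'(z)=-\partial_2D(R(z),z)=2\bigl(z-R(z)\bigr)\bigl(\kappa-w(z,R(z))\bigr),\qquad\mu<z<s.
\]
We claim that $w(z,R(z))$ is strictly increasing in $z$.
Let $z<z'$, $t\coloneqq R(z)$ and $t'\coloneqq R(z')$.
The claim is clear if $t'\ge t$.
Otherwise, $\varepsilon\coloneqq(t-t')/2$ lies in $(0,z'-z]$, because $R(z)+2z$ is increasing.
Both inequalities of Lemma~\ref{lem:convex}(c) now give
\begin{align*}
  w(z',t')&\ge q(z+\varepsilon)\,m(t-2\varepsilon,z+\varepsilon)\ge q(z+\varepsilon)\,m(t-\varepsilon,z)\\
  &>q(z+\varepsilon)\,m(t-\varepsilon,z-\varepsilon)\ge q(z)\,m(t,z)=w(z,t).
\end{align*}
Hence $\psi'$ has at most one zero in $(\mu,s)$, where it changes from positive to negative.
As $\psi(\mu)=0$ and $\psi(s)\ge0$, we obtain $\psi>0$ on $(\mu,s)$.
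If $s<1$, then $\psi(s)=0$ also forces $w(s,x_1)>\kappa$.

This settles the case $x=z$, and we assume $x<z$ from now on.

\emph{Step 2: $z\le\mu$.}
For $t\in(x,z)$, we have $z<\ell(t)$ and $m(\ell(t),z)<q(\ell(t))$.
By \eqref{eq:dDelta} and \eqref{eq:below}, $\partial_1\Delta(t,z)<0$, so that $\Delta(x,z)>\Delta(z,z)\ge0$.

\emph{Step 3: $\mu<z<s$ and $x\le\mu$.}
We fix $z$, use that $\Delta(R(z),z)=0$, and follow the sign of \eqref{eq:dDelta}.
If $x<R(z)$, then either $z<\ell(x)$, or $z>\ell(x)+x$ and $x<x_1$.
The derivative is negative in both cases, by \eqref{eq:below} and \eqref{eq:ell}, respectively.
If $R(z)<x\le x_1$, then $\ell(x)<z<\ell(x)+x$, and the derivative is positive by \eqref{eq:ell}.
For $x>x_*\coloneqq\max\{x_1,R(z)\}$, it has the sign of
\[
  g(x)\coloneqq\kappa-q(x)\,m(s-x,z).
\]
This function is strictly concave by Lemma~\ref{lem:convex}(b).
It satisfies $g(x_*)\ge0$, by \eqref{eq:ell} if $x_*=x_1$, and by \eqref{eq:below} if $x_*=R(z)>x_1$.

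On $[R(z),\mu]$, the function $\Delta(\cdot,z)$ thus first strictly increases and then strictly decreases, where either phase may be absent.
It remains to show that $\Delta(\mu,z)>0$.
If $m(\mu,z)^2\ge\kappa$, then $\Delta(\mu,z)\ge\psi(z)>0$.
Otherwise, $g(\mu)>0$, and the decreasing phase is absent.

\emph{Step 4: $\mu<x<z<s$.}
If $m(x,z)^2\ge\kappa$, then $\Delta(x,z)\ge\psi(z)>0$.
Otherwise, for $t\in(\mu,x)$, both $q(t)$ and $m(R(t),z)$ are smaller than $m(x,z)<\sqrt\kappa$.
Therefore
\[
  \partial_1\Delta(t,z)=2\bigl(z-R(t)\bigr)\bigl(\kappa-q(t)\,m(R(t),z)\bigr)>0,
\]
and $\Delta(x,z)>\Delta(\mu,z)>0$.

\emph{Step 5: $z\ge s$.}
Here $s<1$, and the inequality for $z=s$ follows by continuity.
We have $w(s,0)>\kappa$.
This was shown in Step~1 if $x_1=0$, and it follows from $s>z_0$ if $x_1>0$.
Thus $\partial_2D(x,t)>0$ for $t>\max\{x,s\}$, and $\Delta(x,z)>\Delta(x,\max\{x,s\})\ge0$ for $z>s$.

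\emph{Step 6: uniqueness.}
The copula $C_\kappa^+$ is concentrated on the equality set.
Any coupling on this set pairs almost every $z\in(\mu,s)$, in either coordinate, with $R(z)$, and almost every $z>s$ with itself.
These pairs account for the total mass $2(s-\mu)+1-s=1$, so the coupling is that of $C_\kappa^+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

\emph{Upper boundary.}
For $\kappa\le q(0)^2$, we have $D>0$ off the diagonal, so $M$ is the only minimizer of $\E[D(X,Z)]$.
For $\kappa>q(0)^2$, the only minimizer is $C_\kappa^+$, which attains the point $P(R_\kappa)$ by \eqref{eq:moments}.
Lemma~\ref{lem:support} applies.

\emph{Lower boundary.}
Note that $q(0)^2<\kappa_-\le q(\frac12)^2$.
For $\kappa\ge q(1)^2$, we have $D<0$ off the diagonal, so $M$ is the only maximizer.
Let $\kappa_-<\kappa<q(1)^2$ and $s=1$.
Then $\wb(a,1-a)<\kappa$ for some $a<\frac12$, and hence $\sigma>1$.
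By Proposition~\ref{prop:core}, the copula $C_\kappa^-$ of $\gamma_{\kappa,1}$ is the only maximizer, and it attains the point $P(T_{\kappa,1})$.

As $\kappa\downarrow\kappa_-$, we have $\sigma\to1$.
Otherwise, a limit point $(a,b)$ of the solutions of \eqref{eq:program} would satisfy $a+b>1$ and $\wb(a,b)\le\kappa_-$, which gives the contradiction $\wb(1-b,b)<\kappa_-$.
Since $1\le b+T_{\kappa,1}(b)\le\sigma$ and the diagonal carries the mass $\sigma-1$, it follows that $C_\kappa^-\to W$.

Now let $C$ be a maximizer for some $\kappa'\le\kappa_-$.
Adding the optimality inequalities for $\kappa'$ and for $\kappa\in(\kappa_-,q(1)^2)$ and using \eqref{eq:support}, we get $\rho(C)\le\rho(C_\kappa^-)$.
Letting $\kappa\downarrow\kappa_-$ shows that $C=W$.
Lemma~\ref{lem:support} thus applies to the lower boundary as well.
Since neither boundary contains a segment, $\Omega_F$ is strictly convex.

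\emph{Unbounded support.}
In this case, $w(a,1)=\infty$ for all $a$.
Lemma~\ref{lem:shape} therefore gives $b_1<b_2\le1$ and $-\infty<\alpha'<-1$ almost everywhere on $(b_1,b_2)$.
Under $C_\kappa^-$, for almost every such $b$, the conditional law of $Z$ given $X=\alpha(b)$ has an atom of mass $1/|\alpha'(b)|\in(0,1)$ at $b$ and a second atom at $\alpha(b)$.
Hence $Z$ is not a function of $X$, and by symmetry, $X$ is not a function of $Z$.
\qed

\subsection{Comparison with the symmetrized Blest coefficient}

The symmetrized Blest coefficient can be written as $\eta(C)=1-6\,\E[(U-V)^2(2-U-V)]$, see \cite{rockelsym}.
It treats small values of $U$ and $V$ as the leading ranks, whereas $r_F$ emphasizes large values.
The survival copula $\widehat C$ translates between the two conventions and leaves $\rho$ unchanged.

\begin{remark}
\label{rem:blest}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
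\item
For $\varepsilon>0$, let $F_\varepsilon$ have the quantile function $(e^{\varepsilon u}-1)/\varepsilon$.
Its density is $1/(1+\varepsilon t)$ on its support, so $F_\varepsilon$ is regular of decreasing type.
Expanding \eqref{eq:moments} gives
\[
  r_{F_\varepsilon}(C)=\rho(C)+\varepsilon\bigl(\eta(\widehat C)-\rho(C)\bigr)+O(\varepsilon^2),
\]
uniformly in $C$.
The $(\rho,\eta)$-region of \cite[Thm.~1.1]{rockelsym} is therefore the Hausdorff limit, as $\varepsilon\downarrow0$, of the images of $\Omega_{F_\varepsilon}$ under $(\rho,r)\mapsto(\rho,\rho+(r-\rho)/\varepsilon)$.
\item
Let $s\in(0,1)$.
The shuffle that is countermonotone on $[0,s]$ and comonotone on $[s,1]$ maximizes $\eta(\widehat C)$ at fixed $\rho$ \cite{rockelsym}.
For a regular $F$ of decreasing type, it maximizes $r_F$ at fixed $\rho$ if and only if
\[
  q(0)\,q(s)\le2m(0,s)^2-\wb(0,s).
\]
Indeed, it equals $C_\kappa^+$ exactly when $s\le z_0$ and $H(s)=0$, and by \eqref{eq:H0}, the latter equation says that $\kappa$ is the right-hand side.
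\item
For the top-down correlation, $q(a)=1/(1-a)$ and $V_F=1$, so the extremes of $r_F-\rho$ correspond to $\kappa=12$.
Numerically, the maximum is about $0.881$, and it is attained by the shuffle in (b) with $s\approx0.916$, at $(\rho,r_F)\approx(-0.535,0.346)$.
The minimum is about $-0.581$, and it is attained by $C_{12}^-$ at $(\rho,r_F)\approx(0.71,0.13)$.
For every $\kappa>\kappa_-$, the arc in the support of $C_\kappa^-$ is a piece of the curve
\[
  (1-a,1-b)=\sqrt{\frac{\log(1/t)}{\kappa\,(1-t)}}\;(1,t),\qquad t\in(0,1).
\]
\end{enumerate}
\end{remark}

\section{Open problems}
\label{sec:open}

Theorems~\ref{thm:sym} and~\ref{thm:dec} also apply when the two marginals differ only in location and scale, and they extend to increasing densities by changing the signs of both variables.
Three natural cases are not covered.

The first is that of a skewed density with an interior mode, such as a gamma density with shape parameter above one.
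Its quantile density is still log-convex, but the identity \eqref{eq:parallelogram} is lost.
The second is that of two marginals of different shapes, for which the cost is not symmetric and two potentials are needed.
The third is the comparison of two non-uniform scores, for instance of the van der Waerden coefficient with the top-down correlation.
There, the constant $\kappa$ in the mixed derivative in \eqref{eq:derivatives} is replaced by a second product of quantile densities, and the convexity used in Step~2 of the proof of Proposition~\ref{prop:core} is no longer available.

\end{document}
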